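# The number of ordinary knapsacks needed to represent a chance-constrained binary knapsack problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several stochastic and distributionally robust versions of the chance-constrained binary knapsack problem reduce to a knapsack problem with a second-order cone constraint. Ryu and Park approximated its feasible set, and for integer data described it exactly, by a union of feasible sets of ordinary binary knapsack problems. We ask how many ordinary knapsacks such a union needs when their coefficients may be chosen arbitrarily.

For $n$ items and a relative error $\varepsilon\in[2^{-n/6},1/64]$ in the safety margin, the worst-case number is $\Theta(n/\sqrt\varepsilon)$. For an exact description of an integer instance whose safety margin is at most $W$, it is exactly $\lfloor W/2\rfloor+1$. Our main result concerns instances whose means and variances are drawn from arbitrary bounded densities. Let $M$ be the smaller of the numbers of feasible and infeasible solutions, and suppose that $M$ is exponentially large. With high probability, the number of knapsacks needed is $\Theta(1/\sqrt\varepsilon)$ until it saturates at $M^{1/3}2^{\pm o(n)}$. In particular, when the capacity is half of the total mean weight, $2^{n/3+o(n)}$ knapsacks are necessary and sufficient for an exact description.

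**Keywords:** Chance-constrained binary knapsack problem · Ellipsoidal uncertainty · Disjunctive representation · Threshold number · Random subset sums

## 1 Introduction

The binary knapsack problem (BKP) asks for a most profitable subset of the items $N:=\{1,\dots,n\}$ whose weight does not exceed a capacity $b\ge0$. In its chance-constrained version, the weights are independent random variables with means $\hat a_j\ge 0$ and standard deviations $\sigma_j$, and the capacity must be respected with probability at least $\rho$. The standard deterministic model is

$$\textbf{(SOCKP)}\qquad \max\ \{p'x : x\in B(\Omega)\},\qquad B(\Omega):=\Big\{x\in\{0,1\}^n:\ \sum_{j\in N}\hat a_jx_j+\Omega\sqrt{\sum_{j\in N}\sigma_j^2x_j}\le b\Big\}.$$

Here $\Omega=\Phi^{-1}(\rho)$ for normal weights, and $\Omega=\sqrt{\rho/(1-\rho)}$ protects against all distributions with the given means and diagonal covariance [5]. The number $\Omega>0$ is also the radius of an equivalent ellipsoidal uncertainty set.

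A common way to solve a robust binary problem is to solve a list of ordinary ones. Bertsimas and Sim did so for budgeted uncertainty [2] and, with a pseudo-polynomial number of tangents to the square root, for ellipsoidal uncertainty [3]. Nikolova [14] and Shabtai et al. [18] used linearizations in approximation schemes. Goyal and Ravi [8] and Kim and Lee [12] studied parametric linear relaxations of (SOCKP).

The closest results are those of Han et al. [10] and Ryu and Park [17], who replace the ellipsoid by a polyhedron with $m$ segments per item. The feasible set obtained in [17] is a union of at most $nm$ ordinary knapsack sets, and it lies between $B(\Omega)$ and $B(\Omega\sqrt{1-n/(4m^2)})$. A relative error $\varepsilon$ in $\Omega$ therefore costs $O(n^{3/2}/\sqrt\varepsilon)$ knapsacks, compared with $O(n^2/\varepsilon)$ in [10]. For integer data, the union is proved exact with about $n^{3/2}W/2$ knapsacks, where $W=\Omega(\sum_j\sigma_j^2)^{1/2}$.

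We consider the smallest possible size of such a union. The knapsacks may have any coefficients and need not come from tangents or from an approximation of the ellipsoid. For general Boolean functions, quantities of this kind are known as threshold numbers [6, 9], and they are related to relaxation complexity [11]. To the best of our knowledge, they have not been studied for (SOCKP).

Our worst-case upper bounds refine the known linearizations. They remove factors of order $\sqrt n$ and $n^{3/2}$ from the two bounds of [17], and we prove that they are optimal. Most of the work concerns random instances. There, the exponent $1/3$ is suggested by the theorem of Rényi and Sulanke [16] on convex hulls of independent random points in the plane. That theorem does not apply, for two reasons. The $2^n$ mean–variance pairs of the solutions are strongly dependent, and a knapsack inequality in $\mathbb R^n$ need not be a function of the total mean and variance.

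Section 2 defines knapsack covers and gives two elementary tools. Section 3 treats the worst case. Section 4 proves a rounding result for random subset sums that holds for all linear inequalities simultaneously. Section 5 uses it to determine the number of knapsacks for random instances, and Section 6 lists the remaining questions.

## 2 Knapsack covers of the second-order cone constraint

Let $g_j:=(\hat a_j,\sigma_j^2)\in\mathbb R^2$, and let $G$ be the $2\times n$ matrix with columns $g_j$. We write

$$Gx=(A(x),V(x)),\qquad f(A,V):=A+\Omega\sqrt V .$$

Thus $B:=B(\Omega)=\{x\in\{0,1\}^n: f(Gx)\le b\}$. The symbol $\log$ denotes the logarithm to base two.

A *knapsack set* is a set $\{x\in\{0,1\}^n:c'x\le t\}$ with $c\in\mathbb R^n$ and $t\in\mathbb R$. For $0\le\varepsilon<1$, knapsack sets $K_1,\dots,K_r$ form an *$\varepsilon$-cover* if

$$B(\Omega)\subseteq K_1\cup\dots\cup K_r\subseteq B((1-\varepsilon)\Omega).$$

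Let $\kappa_\varepsilon$ be the least size of an $\varepsilon$-cover. Then $\kappa_\varepsilon\le\kappa_0$, and $\kappa_0$ is the least size of an exact description. All our constructions have $c\ge0$, while our lower bounds allow any $c$.

This definition is forced if one list of BKPs is to serve all profits. Suppose that, for every $p\ge0$, the best value in the list lies between the optimal values over $B(\Omega)$ and $B((1-\varepsilon)\Omega)$. All the sets involved are closed under removing items, so taking $p=x$ for each binary $x$ shows that the list is an $\varepsilon$-cover.

For $s>0$, define the *tangent knapsack*

$$K(s):=\Big\{x\in\{0,1\}^n:\ A(x)+(1-\varepsilon)\Omega\Big(\frac{V(x)}{2s}+\frac s2\Big)\le b\Big\}.$$

Also let $K(0):=\{x\in B:V(x)=0\}$. This is a knapsack set, obtained by giving weight $b+1$ to every item with $\sigma_j>0$.

**Lemma 1.** *We have $K(s)\subseteq B((1-\varepsilon)\Omega)$. If $x\in B$, $V(x)>0$ and $|\ln(s/\sqrt{V(x)})|\le\sqrt{2\varepsilon}$, then $x\in K(s)$.*

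*Proof.* The inclusion follows from $V/(2s)+s/2\ge\sqrt V$. With $u=\ln(s/\sqrt V)$, the left-hand side equals $\sqrt V\cosh u$, and $\cosh u\le e^{u^2/2}\le e^\varepsilon\le1/(1-\varepsilon)$. ∎

The next lemma applies the classical exchange argument for threshold functions [6, 9].

**Lemma 2.** *Let $\Omega=1$, let the instance consist of two copies of one list of items, and let $b$ be the total mean of both copies. Let $\mathcal T$ be a finite set of nonnegative integers. Suppose that, for each $t\in\mathcal T$, the list has a subset $u(t)$ of variance $2t^2$ whose complement has mean $t$. If*

$$(1-\varepsilon)^2\Big(1+\frac{(t-s)^2}{(t+s)^2}\Big)>1\qquad\text{for all } s<t \text{ in }\mathcal T,\tag{1}$$

*then $\kappa_\varepsilon\ge|\mathcal T|$.*

*Proof.* The solution $(u(t),u(t))$ has $b-A=\sqrt V=2t$, so it is feasible. A knapsack set that contains both $(u(s),u(s))$ and $(u(t),u(t))$ also contains $(u(s),u(t))$ or $(u(t),u(s))$, because the two pairs have the same sum. Each mixed solution has $b-A=s+t$ and $V=(t+s)^2+(t-s)^2$. By (1), it lies outside $B((1-\varepsilon)\Omega)$. Hence distinct elements of $\mathcal T$ need distinct knapsacks. ∎

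## 3 Upper and lower bounds in the worst case

We begin with approximate covers.

**Theorem 1.** *Every instance satisfies $\kappa_\varepsilon\le n\lceil1/(8\sqrt\varepsilon)\rceil+1$ for $0<\varepsilon<1$. If $2^{-n/6}\le\varepsilon\le1/64$, then for every $\Omega>0$ some instance with $n$ items has $\kappa_\varepsilon\ge n/(192\sqrt\varepsilon)$.*

*Proof.* Sort the items so that $\sigma_1\le\dots\le\sigma_n$, and put $P_j:=\sigma_1^2+\dots+\sigma_j^2$ and $P_0:=0$. Given $x$ with $V(x)>0$, let $j$ be the least index with $P_j\ge V(x)$. Since $V(x)>P_{j-1}$, the solution contains an item of index at least $j$, so $V(x)\ge\sigma_j^2$. Adding the last two inequalities gives $V(x)\in[P_j/2,P_j]$.

Hence $\ln\sqrt{V(x)}$ lies in one of $n$ intervals of length $(\ln2)/2$. By Lemma 1, one tangent knapsack handles an interval of length $2\sqrt{2\varepsilon}$. Since $(\ln 2)/(4\sqrt2)<1/8$, these knapsacks and $K(0)$ give the upper bound.

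For the lower bound, rescaling the variances lets us assume $\Omega=1$. Put $r:=\lfloor n/6\rfloor$. In Lemma 2, use the list of items $(2^i,0)$ for $0\le i<r$ and $(0,2\cdot2^i)$ for $0\le i<2r$. Pad the instance to $n$ items with items $(0,0)$, which does not affect the argument. The subset $u(t)$ exists for all $0\le t<2^r$.

Put $q:=\lfloor\log(1/(8\sqrt\varepsilon))\rfloor$, so that $0\le q\le n/12-3$. Let $\mathcal T$ consist of the multiples of $2^{i-q}$ in $[2^i,2^{i+1})$, for $q\le i<r$. Any $s<t$ in $\mathcal T$ satisfy $t-s\ge2^{-q-1}t\ge4\sqrt\varepsilon\,t$. Thus the left-hand side of (1) is at least $(1-2\varepsilon)(1+4\varepsilon)>1$. Finally,

$$|\mathcal T|=(r-q)2^q\ge\frac n{12}\cdot\frac1{16\sqrt\varepsilon}.\qquad∎$$

For example, take $n=900$ and $m=120$, one of the settings tested in [17]. The guarantee there is $\varepsilon\approx0.0078$ with up to 108,000 knapsacks. Theorem 1 gives the same guarantee with at most 1,801.

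For integer data, the worst case can be found exactly.

**Theorem 2.** *Let $W$ be a positive integer. If $b$ and all $\hat a_j$ and $\Omega^2\sigma_j^2$ are integers and $\Omega(\sum_j\sigma_j^2)^{1/2}\le W$, then $\kappa_0\le\lfloor W/2\rfloor+1$. Equality holds for an instance with $\Omega=1$, integer $\sigma_j$, and $O(\log (W+1))$ items.*

*Proof.* Write $s:=b-A(x)$. For each even $t\in[0,W]$, take the knapsack inequality

$$\Omega^2V(x)\le(2t+1)s-t(t+1).\tag{2}$$

It implies $s\ge0$. Its right-hand side equals $s^2-(s-t)(s-t-1)$, which is at most $s^2$ for integer $s$. So (2) implies $x\in B$.

Conversely, let $x\in B$ and $\bar s:=\min\{s,W\}$. Then $\Omega^2V(x)\le\bar s^2$. For $t=2\lfloor\bar s/2\rfloor$, the right-hand side of (2) is at least $\bar s^2$. This proves the upper bound.

For equality, we use the fact that every integer $P\ge0$ is the sum of $O(\log(P+2))$ squares whose subset sums are $0,1,\dots,P$. To see this, let $r$ be maximal with $4^r-1\le P$, and take three copies of each of $1,4,\dots,4^{r-1}$. The remainder is less than $3\cdot4^r$, so it is a sum of at most two copies of $4^r$ and four smaller squares. Adding these numbers creates no gap in the subset sums.

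Let $t_0:=\lfloor W/2\rfloor$. Apply this fact with $P=t_0$ to obtain items of variance zero, and with $P=2t_0^2$ to obtain items of mean zero. Lemma 2 with $\varepsilon=0$ and $\mathcal T=\{0,\dots,t_0\}$ completes the proof. ∎

There is also a bound in terms of $n$ alone. A set of binary $n$-vectors is a *$B_2$-sequence* if all unordered pairs of its elements, with repetition allowed, have distinct sums. Cohen et al. [7] proved that such a set has at most $2^{0.5753n}$ elements when $n$ is large.

**Proposition 1.** *For large $n$, every instance satisfies $\kappa_0\le2^{0.5753n}+1$.*

*Proof.* We may assume $B\ne\{0,1\}^n$. Since $f$ is concave and nondecreasing, $f>b$ on the polygon $\operatorname{conv}\{Gx:x\in\{0,1\}^n\setminus B\}+\mathbb R_+^2$. Thus $x$ is feasible exactly when $Gx$ violates one of the edge inequalities of this polygon. Each violation defines a knapsack set, and the number of edges exceeds the number of vertices by one.

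The vertices lie on the graph of a strictly convex function, so their pairwise sums are distinct. Choosing one binary preimage for each vertex gives a $B_2$-sequence. ∎

## 4 Subset sums of random means and variances

From now on, $\Omega>0$ and $\phi\ge1$ are fixed. The vectors $g_1,\dots,g_n$ are independent, and each has a density on $[0,1]^2$ bounded by $\phi$. The densities may differ between items and may depend on $n$. An event holds *with high probability* (w.h.p.) if its probability tends to one, uniformly over these densities. We always assume that $n$ is sufficiently large.

We use the maximum norm on $\mathbb R^2$, and $|\cdot|$ denotes area or cardinality. Vectors indexed by a set $R\subseteq N$ are extended by zeros to $N$. Let $h$ be the binary entropy function, and put $H(y):=\sum_jh(y_j)$. We use two standard facts: $|h(s)-h(t)|\le h(|s-t|)$, and a Hamming ball of radius $sn\le n/2$ has at most $2^{h(s)n}$ points.

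The first lemma shows that subset sums do not cluster.

**Lemma 3.**

*(a) If $z^1,\dots,z^r\in\{0,1\}^n$ are linearly independent and $T\subseteq\mathbb R^2$ is a Borel set, then $\operatorname{Prob}\{Gz^1,\dots,Gz^r\in T\}\le(\phi|T|)^r$.*

*(b) Fix at most $2^{2n^{5/4}}$ pairs $(Z,T)$, where $Z\subseteq\{0,1\}^n$ and $T$ is a Borel set. W.h.p., all of them satisfy*

$$|\{z\in Z:Gz\in T\}|\le2^{3n^{2/3}}(1+|Z||T|).$$

*Proof.* (a) Choose $r$ coordinates on which the $z^i$ form a nonsingular matrix, and condition on the other $g_j$. The map from the $r$ remaining vectors $g_j$ to $(Gz^1,\dots,Gz^r)$ is affine. Its Jacobian is the square of a nonzero integer, so the image has density at most $\phi^r$.

(b) Let $Y$ be the count, and put $r:=\lceil n^{2/3}\rceil$. A subspace of dimension $d$ contains at most $2^d$ binary vectors [15], since it projects injectively onto some $d$ coordinates.

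Expand $\mathrm E[Y^r]$ as a sum over sequences in $Z^r$. By (a), each vector outside the span of its predecessors contributes a factor $\phi|T|$. At each step there are at most $2^r$ choices inside that span. Hence $\mathrm E[Y^r]\le(2^r+\phi|Z||T|)^r$. By Markov's inequality, $Y>2^r(2^r+\phi|Z||T|)$ has probability at most $2^{-r^2}$. A union bound finishes the proof. ∎

The second lemma shows that every linear-size set of items mixes well. Its proof follows the Fourier arguments used for random Cayley graphs [1] and random subset sums [4]. Put $Q:=[-4^{-n},4^{-n}]^2$.

**Lemma 4.** *For each $\gamma\in(0,1)$ there is $\eta>0$ such that, w.h.p., every $R\subseteq N$ with $|R|\ge\gamma n$ has the following properties.*

*(a) The set $G[-1,1]^R$ contains every vector of norm at most $\eta n$. In particular, the total mean and the total variance of $R$ are at least $\eta n$.*

*(b) Let $E,U$ be Borel sets with $\|e-u\|\le5$ for all $e\in E$ and $u\in U$. If $U$ is disjoint from $E+G\{-\frac12,\frac12\}^R+Q$, then $|E||U|\le2^{-\eta n}$.*

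*Proof.* Let $\xi\in(0,1/4)$ be a small constant. Fix $\omega\in\mathbb R^2$ with $\|\omega\|\ge1/100$. Integration along the larger coordinate of $\omega$ gives

$$\operatorname{Prob}\{\operatorname{dist}(\omega'g_j,\mathbb Z)<2\xi\}\le4\phi\xi\,\frac{\|\omega\|+2}{\|\omega\|}\le804\phi\xi .$$

This event occurs for at least $\gamma n/2$ indices with probability at most $2^n(804\phi\xi)^{\gamma n/2}$. The range $1/100\le\|\omega\|\le8^n$ has a $\xi/2$-net of size $O(64^n/\xi^2)$. For small enough $\xi$, it follows that w.h.p. every $\omega$ in this range and every $R$ with $|R|\ge\gamma n$ satisfy

$$|\{j\in R:\operatorname{dist}(\omega'g_j,\mathbb Z)\ge\xi\}|\ge\gamma n/2.\tag{3}$$

For $\|\omega\|=1$, (3) gives $\sum_{j\in R}|\omega'g_j|\ge\xi\gamma n/2$. Comparing support functions proves (a) for any $\eta\le\xi\gamma/4$.

For (b), let $\nu$ be the law of $\sum_{j\in R}\pm g_j/2$, with independent uniform signs, plus an independent uniform point of $Q$. Its Fourier transform is

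$$\hat\nu(\omega)=\prod_{j\in R}\cos(\pi\omega'g_j)\prod_{i=1}^2\frac{\sin(2\pi4^{-n}\omega_i)}{2\pi4^{-n}\omega_i}.$$

For some constant $\eta_0>0$, we have $|\hat\nu(\omega)|\le2^{-\eta_0n}$ whenever $\|\omega\|\ge1/100$. This follows from (3) up to norm $8^n$, and from the second product beyond that. Moreover, $\hat\nu\ge0$ for $\|\omega\|\le1/100$. Since $\nu$ is supported in $[-n,n]^2$, we also have $\hat\nu\ge1/2$ for $\|\omega\|\le1/(20n)$.

By disjointness and Plancherel's theorem,

$$0=\int(\mathbf 1_E*\nu)\mathbf 1_U=\int\hat\nu\ \operatorname{Re}\big(\hat{\mathbf 1}_E\overline{\hat{\mathbf 1}_U}\big)\,d\omega .$$

The real part equals $\int_E\int_U\cos(2\pi\omega'(e-u))\,du\,de$, which is at least $|E||U|/2$ for $\|\omega\|\le1/100$. These frequencies therefore contribute at least $|E||U|/(400n^2)$. By the Cauchy–Schwarz inequality, the other frequencies contribute at most $2^{-\eta_0n}\sqrt{|E||U|}$ in absolute value. This proves (b) for any $\eta\le\eta_0$. ∎

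A *cell* with center $u$ is a parallelogram

$$u+\{(\alpha,\beta):|\beta|\le\ell,\ |\alpha+\theta\beta|\le w\},\qquad\theta\in[0,1],\quad\ell,w\in(0,1].$$

It has area $4\ell w$ and lies within distance 2 of $u$.

We next show that the subset sums of a family $Z$ reach every suitably located cell of area $1/|Z|$, once a small reserve $R$ of items is added. The use of fresh items to fill the last holes is familiar from Lueker [13]. Here we need a failure probability small enough for a superexponential union bound.

**Proposition 2.** *Fix $\gamma\in(0,1)$ and $\psi\in(0,1/2)$. Fix at most $2^{n^{5/4}}$ pairs $(Z,R)$ with $R\subseteq N$, $|R|\ge\gamma n$ and $\emptyset\ne Z\subseteq\{0,1\}^{N\setminus R}$. W.h.p., the following holds for every such pair, every $y\in[\psi,1-\psi]^R$ and every cell $D$ with $|D|\ge1/|Z|$.*

*If $G(z+y)$ is within distance $n^{3/4}$ of the center of $D$ for at least $2^{-n^{3/4}}|Z|$ vectors $z\in Z$, then $G(z+x)\in D$ for some $z\in Z$ and $x\in\{0,1\}^R$.*

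*Proof.* Let $\eta_1$ be the constant of Lemma 4 for $\gamma/2$. Put $\gamma_2:=\min\{\gamma,\psi\eta_1\}/4$, and let $\eta_2$ be the constant for $\gamma_2$. We assume the conclusions of Lemma 4 for both parameters. For each $R$, fix in advance a partition $R=R_1\cup R_2\cup R_3$ with $|R_2|=\lceil\gamma_2n\rceil$ and $|R_3|=\lceil\sqrt n\rceil$. Then $|R_1|\ge\gamma n/2$.

*Discretization.* A cell $D$ in the statement has $\ell,w\ge2^{-n-2}$. Round its center and the numbers $\theta,\ell/2,w/2$ down to multiples of $4^{-n}$. This gives a point $u$ and a cell $C$ centered at the origin such that

$$u+C+Q\subseteq D,\qquad|C|\ge\frac1{5|Z|}.$$

Only $2^{O(n)}$ pairs $(u,C)$ can occur.

For each $C$, fix a lattice tiling of the plane by translates of $C$. Apply Lemma 3(b) to all the sets $Z$ and all tiles that meet $[0,n]^2$. Every translate of $C$ is covered by four tiles. So, w.h.p., each point of the plane lies in $Gz+C$ for at most $24\cdot2^{3n^{2/3}}|Z||C|$ vectors $z\in Z$. Consequently,

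$$|GZ_0+C|\ge\frac{|Z_0|}{24\cdot2^{3n^{2/3}}|Z|}\qquad\text{for all }Z_0\subseteq Z.\tag{4}$$

*The uncovered set is small.* Define

$$U:=\big(u-[0,1]^2\big)\setminus\big(GZ+G\{0,1\}^{R_1\cup R_2}+C+Q\big).$$

Among the vectors in the hypothesis, choose a set $Z_0$ of size at least $2^{-n^{3/4}}|Z|/n^2$ whose images lie in one unit square. Fix $z^0\in Z_0$. The point $u-Gz^0-\frac12G\mathbf 1_{R_2}$ is within distance

$$n^{3/4}+1+|R_2|+|R_3|\le\psi\eta_1n$$

of $Gy_{R_1}$. By Lemma 4(a), it is the image of a point of $[0,1]^{R_1}$. A basic solution has at most two fractional coordinates. Rounding them gives $x^1\in\{0,1\}^{R_1}$ with $\|Gz^0+Gx^1+\frac12G\mathbf 1_{R_2}-u\|\le1$.

The set $E:=GZ_0+C+Gx^1+\frac12G\mathbf 1_{R_2}$ lies within distance 4 of $u$, and (4) gives $|E|\ge2^{-\eta_2n/2}$. By definition, $U$ is disjoint from $E+G\{-\frac12,\frac12\}^{R_2}+Q$. Lemma 4(b) now yields $|U|\le2^{-\eta_2n/2}$.

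*The remaining items reach the cell.* For fixed $(Z,R,u,C)$, the set $U$ does not depend on the items in $R_3$. Therefore

$$\operatorname{Prob}\big\{|U|\le2^{-\eta_2n/2}\text{ and }u-g_j\in U\text{ for all }j\in R_3\big\}\le(\phi2^{-\eta_2n/2})^{\sqrt n}.$$

There are $2^{n^{5/4}+O(n)}$ such quadruples, so w.h.p. this event occurs for none of them. Under the hypothesis, some $j\in R_3$ thus has $u-g_j\in GZ+G\{0,1\}^{R_1\cup R_2}+C+Q$. Since $C+Q$ is symmetric, some point of $GZ+G\{0,1\}^R$ lies in $u+C+Q\subseteq D$. ∎

We can now round a fractional solution with a precision governed by its entropy, while controlling an additional linear function. This function may be chosen after the instance is known.

**Proposition 3.** *Fix $\gamma\in(0,1)$. W.h.p., for every $y\in(\{0,1\}\cup[1/n,1-1/n])^n$ and every $c\in\mathbb R^n$, there is $\lambda\in\mathbb R^2$ with the following property. For every cell $D$ with $|D|\ge2^{\gamma n-H(y)}$ and center within distance $n^{2/3}$ of $Gy$, some $z\in\{0,1\}^n$ satisfies*

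$$Gz\in D,\qquad c'(z-y)\le\lambda'G(z-y).$$

*Proof.* Since $|D|\le4$, we may assume $H(y)\ge\gamma n-2$. Put $t_j:=\min\{y_j,1-y_j\}$. Choose $\lambda$ to minimize $\sum_jt_j|c_j-\lambda'g_j|$. Let $S$ be the minimum, and put $e:=c-G'\lambda$. By linear programming duality, there is $d\in\mathbb R^n$ with

$$|d_j|\le t_j\ \ (j\in N),\qquad Gd=0,\qquad e'd=-S.$$

We need a binary $z$ with $Gz\in D$ and $e'(z-y)\le0$.

*The reserve.* Choose constants $\psi\in(0,1/2)$ and $\tau\in(0,1/6]$ with $h(\psi)=\gamma/4$ and $h(3\tau)+\tau\le\gamma/2$. The set $J:=\{j:t_j\ge\psi\}$ has at least $\gamma n/2$ elements. Let $R$ consist of the $\lfloor\tau\psi|J|\rfloor$ indices of $J$ with the smallest $|e_j|$. Then

$$|R|\ge\tau\psi\gamma n/4,\qquad\sum_{j\in R}|e_j|\le\tau\psi\sum_{j\in J}|e_j|\le\tau S.\tag{5}$$

Put $\tilde y:=y+3\tau d$. Then $G\tilde y=Gy$, $e'(\tilde y-y)=-3\tau S$, and $\min\{\tilde y_j,1-\tilde y_j\}\ge t_j/2$. Let $\bar y$ be $\tilde y$ with the coordinates in $R$ set to zero. The choice of $\tau$ gives $H(\bar y)\ge H(y)-\gamma n/2$.

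*A large family outside the reserve.* Let $X$ have independent binary coordinates with mean vector $\bar y$, and let $\mu$ be its law. Its support is the vertex set of a face of the cube.

Every free coordinate of this face has $t_j\ge1/n$, so $|e'(X-\bar y)|\le nS$. This variable has mean zero. Markov's inequality therefore shows that $e'(X-\bar y)\le\tau S$ with probability at least $\tau/(2n)$. By Hoeffding's inequality, with probability $1-o(1/n)$ we also have

$$|\log\mu(X)+H(\bar y)|\le n^{2/3},\qquad\|G(X-\bar y)\|\le n^{2/3}.$$

Here each summand of $\log\mu(X)$ has range at most $\log(2n)$. Let $Z_0$ be the set of outcomes that satisfy all three inequalities. Then

$$|Z_0|\ge\frac{\tau}{4n}\,2^{H(\bar y)-n^{2/3}}.\tag{6}$$

*Passing to a fixed collection.* The set $Z_0$ depends on the instance, so we enlarge it. On the face, consider the affine functions

$$\frac{e'(z-\bar y)}{\tau S}-1,\qquad-\log\mu(z)-H(\bar y)-n^{2/3}.$$

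If $S=0$, then $e'(z-\bar y)=0$ on the face and we omit the first function. All coefficients, including the constant terms, are at most $n^2$ in absolute value. Multiply them by $n+1$ and round down to integers.

Let $Z$ be the set of vertices of the face at which the rounded functions are nonpositive. Then $Z\supseteq Z_0$, and the original functions are at most 1 on $Z$. Hence

$$e'(z-\bar y)\le2\tau S\quad(z\in Z),\qquad|Z|\le2^{H(\bar y)+n^{2/3}+1}.\tag{7}$$

The pair $(Z,R)$ is specified by $R$, a face, and at most two inequalities with integer coefficients bounded by $n^4$. There are $2^{O(n\log n)}$ such specifications, and they do not depend on the instance. We apply Proposition 2 to this collection, with parameters $\tau\psi\gamma/4$ and $\psi/2$.

By (6) and (7), we have $|D|\ge1/|Z|$ and $|Z_0|\ge2^{-n^{3/4}}|Z|$. For $z\in Z_0$, the point $G(z+\tilde y_R)$ is within distance $2n^{2/3}$ of the center of $D$. Thus $G(z+x)\in D$ for some $z\in Z$ and $x\in\{0,1\}^R$. Finally, (5) and (7) give

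$$e'(z+x-y)=e'(z-\bar y)+e'(x-\tilde y_R)+e'(\tilde y-y)\le2\tau S+\tau S-3\tau S=0.\qquad∎$$

## 5 The number of knapsacks for random instances

We first describe the region near the curve $f=b$. A *tangent cell* is a cell with center $u=(A,V)$, where $V\ge\Omega^2+2$, and with slope $\theta=\Omega/(2\sqrt V)$. By Taylor's theorem, every point $q$ of a tangent cell satisfies

$$f(u)-w-\ell^2/8\le f(q)\le f(u)+w.\tag{8}$$

A *strip* is a set

$$T=\{(A,V):V\in I,\ i\delta^2\le f(A,V)\le(i+2)\delta^2\}.$$

Here $\delta\in\{1,2^{-1},\dots,2^{-n}\}$, the integer $i$ lies in $[-1,(n+\Omega\sqrt n)/\delta^2]$, and $I\subseteq[0,n]$ is an interval whose endpoints are multiples of $2^{-n}$. The strip has area $2\delta^2|I|$, and there are at most $2^{5n}$ strips.

The following lemma shows that independent solutions in a small strip have an average of high entropy. This will allow us to round that average with Proposition 3.

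**Lemma 5.** *For each $\gamma\in(0,1)$ there is an integer $k\ge2$ such that, w.h.p., the following holds. If $x^1,\dots,x^k\in\{0,1\}^n$ are linearly independent and their images lie in a strip $T$, then their average $y$ satisfies $2^{-H(y)}\le2^{\gamma n/2}|T|$.*

*Proof.* A given $y$ is the average of $\prod_j\binom{k}{ky_j}\le2^{kH(y)}$ tuples. Sum the bound of Lemma 3(a) over all pairs $(T,y)$ that violate the inequality and over their independent tuples. The result is at most $2^{5n}(k+1)^n(\phi2^{-\gamma n/2})^k$. This tends to zero if $k\gamma/2>5+\log(k+1)$. ∎

Let $M:=\min\{|B|,2^n-|B|\}$, and interpret $\varepsilon^{-1/2}$ as $\infty$ when $\varepsilon=0$.

**Theorem 3.** *For each $\gamma\in(0,1)$ there is $c_0=c_0(\gamma,\phi,\Omega)>0$ such that, w.h.p., every capacity $b$ with $M\ge2^{\gamma n}$ and every $\varepsilon\in[0,1)$ satisfy*

$$c_0\min\{\varepsilon^{-1/2},\ 2^{-\gamma n}M^{1/3}\}\ \le\ \kappa_\varepsilon\ \le\ \min\{c_0^{-1}\varepsilon^{-1/2},\ 2^{\gamma n}M^{1/3}\}.$$

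*Proof.* Let $\psi\in(0,1/2)$ satisfy $h(\psi)=\gamma/2$. Since some solution is infeasible, $b<n+\Omega\sqrt n$.

*The first upper bound.* Since $|B|\ge2^{\gamma n}$, some feasible solution has at least $\psi n$ items. Lemma 4(a) gives $b\ge\eta n$ for a constant $\eta>0$. All solutions with fewer than $\eta n/2$ items then belong to $K(\sqrt n)$.

By Lemma 4(a) again, every other solution has $\eta'n\le V(x)\le n$ for a constant $\eta'>0$. By Lemma 1, the feasible ones are covered by $O(\varepsilon^{-1/2})$ tangent knapsacks.

*The second upper bound.* It suffices to bound $\kappa_0$. Let $\delta$ be the power of two in $(M^{-1/3}/2,M^{-1/3}]$. Call $x$ *critical* if $b-\delta^2\le f(Gx)\le b$.

Every other feasible solution lies in $B(\Omega+\delta^2/\sqrt n)$. Apply Theorem 1 with this radius and with relative error $\delta^2/(\Omega\sqrt n+\delta^2)$. It covers these solutions by $O(n^{5/4}M^{1/3})$ knapsack sets contained in $B$. We give each critical solution its own knapsack $K(\sqrt{V(x)})$, taken with $\varepsilon=0$.

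It remains to count the critical solutions. They belong to both of the sets

$$Z^-:=\Big\{x:\sum_j\lfloor n\hat a_j\rfloor x_j\le\lfloor nb\rfloor\Big\},\qquad Z^+:=\Big\{x:\sum_j\lceil n\hat a_j\rceil x_j\ge\lceil n(b-1-\Omega\sqrt n)\rceil\Big\}.$$

We have $A\le b+1$ on $Z^-$ and $A\ge b-2-\Omega\sqrt n$ on $Z^+$.

Fix $\gamma_0\in(0,1/4)$. By Lemma 4(a), any $\lceil\gamma_0n\rceil$ items have total mean greater than $2+\Omega\sqrt n$. Removing this many items from a member of $Z^-$, or all its items if it has fewer, makes it feasible. Likewise, adding this many items to a member of $Z^+$, or all missing items, makes it infeasible. Hence, whenever $B\ne\{0,1\}^n$,

$$\min\{|Z^-|,|Z^+|\}\le2^{h(2\gamma_0)n}M.\tag{9}$$

The sets $Z^\pm$ belong to a fixed collection of $2^{O(n\log n)}$ sets. The images of the critical solutions lie in one strip of area $2n\delta^2$. By Lemma 3(b), the number of critical solutions is at most

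$$2^{3n^{2/3}}\big(1+2n\,2^{h(2\gamma_0)n}M^{1/3}\big).$$

Choosing $\gamma_0$ with $h(2\gamma_0)<\gamma$ gives $\kappa_0\le2^{\gamma n}M^{1/3}$.

*The lower bound: construction of witnesses.* We prove the bound with $2^{-2\gamma n}$ in place of $2^{-\gamma n}$. Applying it with $\gamma/2$ gives the stated form.

Let $\delta$ now be the power of two with $1\le\delta M^{1/3}2^{-\gamma n}<2$. If $\delta>1$, the bound follows from $\kappa_\varepsilon\ge1$. So assume $\delta\le1$.

By subadditivity of entropy, the barycenters of $B$ and of its complement both have $H\ge\log M$. The first has $A\le b$, and the second has $A>b-\Omega\sqrt n$. Since $H$ is concave, some point $y^0$ on the segment between them satisfies

$$H(y^0)\ge\log M\ge\gamma n,\qquad b-\Omega\sqrt n\le A(y^0)\le b.$$

At least $\gamma n/2$ coordinates of $y^0$ lie in $[\psi,1-\psi]$. By Lemma 4(a), changing these by at most $\psi$ can move $Gy^0$ by any vector of norm at most $\zeta n$, where $\zeta>0$ is a constant. The entropy decreases by at most $\gamma n/2$. Rounding all coordinates to multiples of $1/n$ loses a further $O(\log n)$.

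Thus, for each $V_0\in[V(y^0)+\zeta n/2,\ V(y^0)+\zeta n]$, there is $y\in\{0,1/n,\dots,1\}^n$ with

$$H(y)\ge\log M-\gamma n,\qquad\|Gy-(A(y^0),V_0)\|\le1.$$

Consider the tangent cell with center $(b-\Omega\sqrt{V_0}-\delta^2/2,\ V_0)$, with $\ell=\delta$ and $w=\delta^2/4$. Its center is within distance $O(\sqrt n)$ of $Gy$, and its area is $\delta^3\ge2^{3\gamma n}/M\ge2^{\gamma n-H(y)}$. Proposition 3 with $c=0$, together with (8), gives a binary $x$ such that

$$b-\delta^2\le f(Gx)\le b,\qquad|V(x)-V_0|\le\delta.\tag{10}$$

Let $k$ be given by Lemma 5, and put

$$\Lambda:=\max\{2^{\gamma n}\delta,\ 8n\sqrt{k\varepsilon}\}.$$

Take values of $V_0$ at spacing $3\Lambda$. We obtain at least $\zeta n/(6\Lambda)$ feasible solutions satisfying (10), whose variances differ pairwise by at least $\Lambda$. We call them *witnesses*.

*The lower bound: each knapsack contains at most $2^k$ witnesses.* Suppose that a knapsack set $K=\{x:c'x\le t\}\subseteq B((1-\varepsilon)\Omega)$ contains more. Then it contains $k$ linearly independent witnesses $x^1,\dots,x^k$. Let $y$ be their average, so that $c'y\le t$. Put

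$$L:=\max_iV(x^i)-\min_iV(x^i)\in[\Lambda,n].$$

The images of the $x^i$ lie in a strip of area at most $4L\delta^2$. Since $\delta\le2^{-\gamma n}L$, Lemma 5 gives

$$2^{\gamma n-H(y)}\le4L\delta^2\,2^{3\gamma n/2}\le4L^32^{-\gamma n/2}\le L^3/n^3.\tag{11}$$

The second derivative of the square root is at most $-1/(4n^{3/2})$ on $(0,n]$. The numbers $V(x^i)$ have empirical variance at least $L^2/(2k)$. With (10), these facts give

$$f(Gy)\ge b-\delta^2+4\Gamma,\qquad\text{where }\Gamma:=\frac{\Omega L^2}{64kn^{3/2}}.$$

Because $L\ge\Lambda$ and $n$ is large, each of $\delta^2$, $2L^2/n^2$ and $\varepsilon\Omega\sqrt n$ is at most $\Gamma$.

Let $D$ be the tangent cell with center $Gy$, $\ell=L/n$ and $w=L^2/n^2$. By (8), we have $f\ge b+2\Gamma>b+\varepsilon\Omega\sqrt n$ on $D$. Since $V(z)\le n$ for every binary $z$, no binary $z$ with $Gz\in D$ belongs to $B((1-\varepsilon)\Omega)$.

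Now let $\lambda$ be given by Proposition 3 for $y$ and $c$. The two midlines of $D$ divide it into four cells of area $L^3/n^3$. On one of them, $\lambda'(q-Gy)\le0$ at every point $q$. By (11), Proposition 3 applies to this cell. It gives a binary $z$ with $Gz\in D$ and $c'z\le c'y\le t$. Hence $z\in K$, a contradiction.

Every witness must be covered, so

$$\kappa_\varepsilon\ge\frac{\zeta n}{6\cdot2^k\Lambda}\ge c_0\min\{\varepsilon^{-1/2},\ 2^{-2\gamma n}M^{1/3}\}$$

for a constant $c_0>0$. ∎

Up to rounding, the capacity in the following corollary is the one used in the experiments of [17].

**Corollary 1.** *If $b=\frac12\sum_j\hat a_j$, then $n^{-1}\log\kappa_0\to1/3$ in probability. Moreover, for each fixed $\beta<2/3$, w.h.p. $\kappa_\varepsilon=\Theta(\varepsilon^{-1/2})$ uniformly for $2^{-\beta n}\le\varepsilon<1$.*

*Proof.* By complementation, each of the sets $\{x:A(x)\le b\}\subseteq Z^-$ and $\{x:A(x)\ge b\}\subseteq Z^+$ has at least $2^{n-1}$ elements. Since $\gamma_0$ in (9) is arbitrary, $n^{-1}\log M\to1$ in probability. Both statements follow from Theorem 3 by taking $\gamma$ small. ∎

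In particular, no choice of breakpoints in the schemes of [10, 17] describes these feasible sets exactly with a subexponential number of segments. This is consistent with the early termination of the exact algorithm observed in [17]. That algorithm stops once a single profit vector has been handled, whereas a cover handles all of them.

## 6 Conclusion

We studied the least number of ordinary knapsack sets whose union represents the feasible set of (SOCKP). The worst-case number is $\Theta(n/\sqrt\varepsilon)$ in the range of Theorem 1, and it is exactly $\lfloor W/2\rfloor+1$ for exact descriptions of integer instances. For random instances with exponentially many feasible and infeasible solutions, it grows as $\Theta(1/\sqrt\varepsilon)$ and saturates at $M^{1/3}2^{\pm o(n)}$. All these upper bounds use only combinations of the mean vector and the variance vector. The matching lower bounds show that general knapsack inequalities do not improve them, up to the stated factors.

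Three questions remain open. First, we have not determined the largest value of $\kappa_0$ in terms of $n$ alone. Corollary 1 and Proposition 1 place it between $2^{n/3-o(n)}$ and $2^{0.5753n}+1$. Second, it may be possible to replace the factors $2^{\pm\gamma n}$ in Theorem 3 by polynomial factors. Third, our lower bounds concern lists chosen independently of the profits, and they do not cover algorithms that choose their knapsacks adaptively.
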